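\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pol}{\mathcal{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
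\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Arbitrarily fast growth of the longest arcs for left-invariant sub-Lorentzian structures on nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If the cone of a left-invariant sub-Lorentzian structure on a simply connected Lie group meets the commutator subalgebra only at zero, then the longest arcs exist, and the distance from the identity to $g^n$ grows at most linearly in $n$. We show what can happen when the intersection is a single light-like ray. On one nilpotent Lie group, of large dimension, we construct an algebraic family of structures with parameters $\alpha_1,\alpha_2$ in which the longest arcs to all attainable points exist exactly when $1,\alpha_1,\alpha_2$ are linearly independent over $\Q$. For suitable independent parameters the distance grows faster than any prescribed function. We also determine the possible lower bounds for structures with rational data on simply connected nilpotent groups for which the longest arcs exist: they are the functions majorized by a function computable with the halting oracle. Consequently, there is a globally hyperbolic rational structure for which the known criteria based on a time orientation form cannot be satisfied with computable data.
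\end{abstract}

\section{\label{sec-introduction}Introduction}

We begin by fixing the terminology.

\begin{definition}
\label{def-structure}
Let $G$ be a connected Lie group with Lie algebra $\g$ and identity $\id$. \emph{A left-invariant sub-Lorentzian structure} on $G$ consists of a subspace $\Delta \subset \g$ that generates $\g$, a quadratic form $q$ of signature $(-,+,\dots,+)$ on $\Delta$, and one of the two closed convex halves $C^+$ of the cone $\{q \le 0\}$. A Lipschitz curve $g : [0,1] \to G$ is \emph{admissible} if its control $V(t) = g(t)^{-1}\dot g(t)$ belongs to $C^+$ almost everywhere. Its \emph{length} is $\int_0^1 \sqrt{|q(V(t))|}\,dt$.

The endpoints of admissible curves starting at $\id$ form a semigroup $\A$, \emph{the attainable set}. For $g \in \A$, \emph{the distance} $\dist_{sL}(\id,g) \in [0,+\infty]$ is the least upper bound for the lengths of such curves ending at $g$. A curve that realizes this bound is \emph{a longest arc}. We say that \emph{the longest arcs exist} if there is one for each $g \in \A$. The structure is \emph{globally hyperbolic} if it has no nonconstant closed admissible curves and $K_1\A \cap K_2\A^{-1}$ is compact for all compact $K_1,K_2 \subset G$.
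\end{definition}

The longest arcs can be absent already in dimension two~\cite{sachkov}. L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{lokutsievskiy-podobryaev} proved that they exist if there is an exact \emph{time orientation form} $dT$ such that
\begin{equation}
\label{eq-time}
dT(v) \ge \frac{|v|_R}{\rho(\dist_R(g_*,g))} \qquad \text{for all } g \in G \text{ and } v \in gC^+ \subset T_gG.
\end{equation}
Here the index $R$ refers to a complete Riemannian metric, $g_* = \id$, and $\rho(r) = 1+r$. R.\,G.~Beden~\cite[Th.~3.1]{beden} allows any point $g_*$ and any \emph{growth function} $\rho$, that is, a continuous positive function with $\int_0^\infty dr/\rho(r) = \infty$. He shows that the existence of such data is equivalent to global hyperbolicity; the necessity comes from~\cite{minguzzi}.

Podobryaev~\cite{podobryaev} derived from~\eqref{eq-time} two algebraic sufficient conditions. The longest arcs exist on a simply connected group if
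\begin{equation}
\label{eq-commutator}
C^+ \cap [\g,\g] = 0,
\end{equation}
and they exist on $\widetilde{\SL}_2(\R)$ if $C^+$ lies strictly inside the cone of the Killing form~\cite[Crl.~1, Th.~4]{podobryaev}. For three-dimensional contact structures this gives a table of equalities and inequalities between invariants that guarantee existence. In all these cases the time orientation form is explicit, and $\dist_{sL}(\id,g^n) = O(n)$, see Remark~\ref{rem-linear}.

The closest case not covered by~\eqref{eq-commutator} is that $C^+ \cap [\g,\g]$ is one light-like ray. This is the situation in cases 3--5 and 7 of~\cite[Table~1]{podobryaev}. One could hope to treat this case in any dimension by finer algebraic conditions and more elaborate time orientation forms, at the price of a weaker bound for the distance. We prove that this is impossible even for nilpotent groups.

\begin{theorem}
\label{th-family}
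There are a simply connected nilpotent Lie group $G$ and a family of left-invariant sub-Lorentzian structures on $G$, depending algebraically on $\alpha = (\alpha_1,\alpha_2) \in \R^2$, such that $C^+ \cap [\g,\g]$ is always one central light-like ray and the following holds.\\
\emph{(1)} If $1,\alpha_1,\alpha_2$ are linearly independent over $\Q$, then the structure is globally hyperbolic and the longest arcs exist.\\
\emph{(2)} If they are dependent, then for each $g \in \interior \A$ we have $\dist_{sL}(\id,g^n) = +\infty$ for all large $n$.\\
\emph{(3)} For any function $f : \N \to \N$ there is a parameter $\alpha$ as in assertion~\emph{(1)} such that for each $g \in \interior \A$
\begin{equation}
\label{eq-growth}
\dist_{sL}(\id,g^n) \ge f(n) \qquad \text{for all large } n.
\end{equation}
\end{theorem}

Here $\N = \{0,1,2,\dots\}$, and $\interior\A \neq \varnothing$ by Krener's theorem~\cite[Ch.~8]{agrachev-sachkov}. The set of parameters for which the longest arcs exist is dense and has dense complement. So it is not described by finitely many polynomial equalities and inequalities.

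Theorem~\ref{th-family} uses special real numbers. The next theorem gives the exact answer for structures that have a finite description. We call a structure \emph{rational} if $\g$ has a basis with rational structure constants, a part of this basis spans $\Delta$, and $q$ has rational coefficients in it. A function $\N \to \N$ is \emph{limit computable} if it is the pointwise limit of a computable sequence of integer-valued functions. By Shoenfield's lemma~\cite{shoenfield}, this is the same as being computable with an oracle for the halting problem.

\begin{theorem}
\label{th-rational}
For a function $f : \N \to \N$ the following two properties are equivalent.\\
\emph{(1)} There is a rational structure on a simply connected nilpotent Lie group such that the longest arcs exist and~\eqref{eq-growth} holds for some $g \in \A$.\\
\emph{(2)} The function $f$ is bounded above by a limit computable function.\\
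If they hold, the structure can be chosen globally hyperbolic, with $C^+ \cap [\g,\g]$ one central light-like ray, and with~\eqref{eq-growth} valid for each $g \in \interior\A$.
\end{theorem}

Rad\'o's busy beaver function~\cite{rado} is limit computable and eventually exceeds every computable function. So there is a single rational structure whose distance is finite but outgrows all computable functions. This has a consequence for the method of time orientation forms.

\begin{corollary}
\label{crl-time}
There is a globally hyperbolic rational structure on a simply connected nilpotent Lie group with the following property. If a complete Riemannian metric, a growth function $\rho$ and a function $T \in C^1(G)$ satisfy~\eqref{eq-time}, then at least one of these three objects is not computable.
\end{corollary}

We use here the exponential coordinates of the rational basis. A continuous function is \emph{computable} if an algorithm gives its values at rational points with any required precision, and gives a modulus of continuity on any ball. A metric is computable if its coefficients are.

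\begin{remark}
\label{rem-scope}
The existence statements for our examples hold for every upper semicontinuous anti-norm on $C^+$, see Lemma~\ref{lem-compact}. The lower bounds concern the usual length of Definition~\ref{def-structure}. The examples are neither contact nor Lorentzian, and we have not tried to make them small: in Theorem~\ref{th-family} the distribution has rank $46$. We do not know whether similar growth is possible for left-invariant Lorentzian metrics.
\end{remark}

Several ingredients of the construction are classical. Representing an action functional by a light-like coordinate is the idea of the Eisenhart lift~\cite{eisenhart}. Coordinates that integrate a nonnegative polynomial are a standard device in examples on controllability, see~\cite{kawski}. Detecting integers by periodic functions with polynomial weights goes back to D.~Richardson~\cite{richardson}. The fast growth comes from A.\,Ya.~Khintchine's singular systems~\cite{khintchine} and from Yu.\,V.~Matiyasevich's work on noneffective bounds for exponential Diophantine equations~\cite{matiyasevich}. Our contribution is to transfer these phenomena to a left-invariant quadratic cone while keeping global hyperbolicity.

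Section~\ref{sec-preliminaries} contains two general lemmas and the arithmetic results that we use. The main work is done in Section~\ref{sec-construction}, where we associate sub-Lorentzian structures with an exponential polynomial equation (Theorem~\ref{th-transfer}). Two choices of the equation lead to Theorem~\ref{th-family} in Section~\ref{sec-family}, and to Theorem~\ref{th-rational} and Corollary~\ref{crl-time} in Section~\ref{sec-rational}.

\section{\label{sec-preliminaries}Preliminaries}

Fix a Euclidean norm on $\g$. Except in the proof of Corollary~\ref{crl-time}, \emph{Riemannian length} refers to the corresponding left-invariant metric. For a simply connected nilpotent group we put $|g| = |\log g|$. The letter $C$ stands for positive constants that may change from line to line.

\begin{remark}
\label{rem-linear}
Under condition~\eqref{eq-commutator} on a simply connected group there is a homomorphism $T : G \to \R$ with $dT > 0$ on $C^+ \setminus 0$. Then $\sqrt{|q|} \le C\,dT$ on $C^+$, and so $\dist_{sL}(\id,g^n) \le CT(g)\,n$. On $\widetilde{\SL}_2(\R)$, the estimates in the proof of~\cite[Th.~4]{podobryaev} give the same inequality $\sqrt{|q|} \le C\,dT$ for the angular coordinate $T$. The multiplication rule there shows that $T(g_1g_2) \le T(g_1)+T(g_2)+\pi/2$, so the growth is again at most linear.
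\end{remark}

\emph{An anti-norm} on $C^+$ is a concave function $\nu : C^+ \to [0,\infty)$, positively homogeneous of degree one. It defines the length $\int_0^1 \nu(V(t))\,dt$. The next lemma is the usual compactness argument.

\begin{lemma}
\label{lem-compact}
Suppose that for each compact set $K \subset G$ the admissible curves from $\id$ to $K$ have uniformly bounded Riemannian lengths. Then the structure is globally hyperbolic, and the longest arcs exist for every upper semicontinuous anti-norm.
\end{lemma}

\begin{proof}
Take a sequence of admissible curves from $\id$ to $K$ and parametrize them with constant Riemannian speed. Their controls $V_i$ are bounded in $L^\infty$. Along a subsequence, $V_i$ converges weakly in $L^2$ to some $V$, and the curves converge uniformly to the curve with control $V$. By Mazur's lemma, suitable convex combinations of the tails of this subsequence converge to $V$ almost everywhere. Hence $V(t) \in C^+$. The anti-norm is concave, upper semicontinuous and bounded on bounded sets, so Fatou's lemma gives $\int \nu(V) \ge \liminf \int \nu(V_i)$. For a maximizing sequence the limit is a longest arc.

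Each point of $K_1\A \cap K_2\A^{-1}$ lies on an admissible curve from $K_1$ to $K_2$. The same argument with $K = K_1^{-1}K_2$ shows that this set is compact. A nonconstant closed admissible curve is impossible, since its iterates have unbounded Riemannian lengths.
\end{proof}

The second lemma allows us to pass from arbitrary endpoints to the powers of one element.

\begin{lemma}
\label{lem-powers}
Let $G$ be simply connected and nilpotent, and let $g \in \interior\A$. There is a constant $C$ such that $g_0^{-1}g^n \in \A$ for all $g_0 \in G$ and all integers $n \ge C(1+|g_0|)^C$. In particular, for such $n$ and $g_0 \in \A$ we have $\dist_{sL}(\id,g^n) \ge \dist_{sL}(\id,g_0)$.
\end{lemma}

\begin{proof}
Choose $\varepsilon > 0$ such that $\exp(V)g \in \A$ whenever $|V| \le \varepsilon$. For vectors $V_i$ with $|V_i| \le \varepsilon$ put $g_i = g^{-1}g_{i-1}\exp(V_i)g$. Then
$$
g_0^{-1}g^ng_n = \exp(V_1)g \cdots \exp(V_n)g \in \A,
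$$
so it is enough to achieve $g_n = \id$. In a nilpotent group the logarithm of a product is bounded by a fixed polynomial in the sum of the norms of the logarithms of the factors; this is seen in a faithful representation by unitriangular matrices. Therefore $|g_i| \le C(1+i+|g_0|)^C$ for any choice of the $V_i$.

Let $\g = \g^1 \supset \g^2 \supset \dots$ be the lower central series. If $\log g_i$ and $V_{i+1}$ lie in $\g^j$, then $\log g_{i+1} \equiv \log g_i + V_{i+1}$ modulo $\g^{j+1}$. Thus, if $0 \neq \log g_i \in \g^j$, then $m = \lceil |g_i|/\varepsilon \rceil$ steps with the same vector $-\frac{1}{m}\log g_i$ bring the logarithm to $\g^{j+1}$. Doing this for $j = 1,2,\dots$ we reach $\id$ in a number of steps bounded by a polynomial in $|g_0|$. After that we take $V_i = 0$.
\end{proof}

We will use the following two known results.

\begin{theorem}[Khintchine~\cite{khintchine}, see also~{\cite[Th.~1]{moshchevitin}}]
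\label{th-khintchine}
Let $\psi$ be a positive continuous function that decreases to zero at $+\infty$. There are $\alpha_1,\alpha_2 \in \R$ such that $1,\alpha_1,\alpha_2$ are linearly independent over $\Q$ and for every large $R$ some $m \in \Z^3$ satisfies
$$
|m_1\alpha_1+m_2\alpha_2+m_3| < \psi(R), \qquad 0 < \max(|m_1|,|m_2|) < R.
$$
\end{theorem}

\begin{theorem}[Matiyasevich~\cite{matiyasevich}, see also~\cite{cantone}]
\label{th-matiyasevich}
For every recursively enumerable set $\mathcal{S} \subset \N^2$ there is a polynomial $Q$ with integer coefficients such that the equation
$$
Q(m_1,\dots,m_r,2^{m_1},\dots,2^{m_r}) = 0
$$
has exactly one solution $(m_3,\dots,m_r) \in \N^{r-2}$ if $(m_1,m_2) \in \mathcal{S}$, and has none if $(m_1,m_2) \in \N^2 \setminus \mathcal{S}$.
\end{theorem}

\section{\label{sec-construction}Sub-Lorentzian structures associated with an exponential polynomial}

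For $\zeta \in \CC^l$ put
$$
\E(\zeta) = (\zeta,e^{\zeta},e^{-\zeta}) \in \CC^{3l},
$$
where the exponential is taken coordinatewise. Let $P(\xi,\alpha)$ be a polynomial of degree $D \ge 1$ with rational coefficients in the real and imaginary parts of $\xi \in \CC^{3l}$ and in $\alpha \in \R^2$. We measure the size of its zeros by the nondecreasing function
$$
\Sigma_\alpha(R) = \sup\bigl\{ |\zeta| \, \bigm| \, P(\E(\zeta),\alpha) = 0, \ |\Real\zeta_1| \le R \bigr\} \in [0,+\infty], \qquad \sup\varnothing = 0.
$$

\begin{definition}
\label{def-tame}
A parameter $\alpha$ is \emph{tame} if there is no sequence of points $\zeta \in \CC^l$ along which $|\zeta| \to \infty$, $\Real\zeta_1$ is bounded, and $P(\E(\zeta),\alpha) \to 0$.
\end{definition}

\begin{theorem}
\label{th-transfer}
For every such polynomial $P$ there are a simply connected nilpotent Lie group $G$ and left-invariant sub-Lorentzian structures of rank $6l+10$ on $G$, depending algebraically on $\alpha \in \R^2$, with the following properties.\\
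\emph{(1)} The set $C^+ \cap [\g,\g]$ is one central light-like ray. For $\alpha = 0$ the structure is rational.\\
\emph{(2)} If $\alpha$ is tame, then the hypothesis of Lemma~\emph{\ref{lem-compact}} holds.\\
\emph{(3)} For any $\alpha$ and any $g \in \interior\A$ there is $\gamma > 0$ such that $\dist_{sL}(\id,g^n) \ge \Sigma_\alpha(n^\gamma)$ for all large $n$.
\end{theorem}

We first construct the structures. Consider the Euclidean space $B = \R^{6l+8}$ with points
$$
a = (s,\sigma,p,\mu,h,h_1,h_2,b), \qquad p \in \CC^{3l}, \quad \mu \in \R^2, \quad s,\sigma,h,h_1,h_2,b \in \R.
$$
For $\sigma \neq 0$ we write $p/\sigma = \xi = (\zeta,\eta,\eta')$, where $\zeta,\eta,\eta' \in \CC^l$. Let $p_1 = \sigma\Real\zeta_1$ be the first real coordinate of $p$, and let $\xi^0 = \E(0)$. Put
$$
\kappa = 6D+11, \qquad k = 2\kappa, \qquad F_0 = \sigma^{\kappa+1}-s^\kappa.
$$

\begin{table}[ht]
\centering
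\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Function or 1-form & What its vanishing is meant to enforce \\
\hline\hline
$F_1 = h^{k-2}(h^2-sh_1)$ & if $h$ is large, then $s$ is large \\
\hline
$F_2 = s^{k-2}(hp_1-\sigma h_2)$ & if $h$ is large, then $\Real\zeta_1$ is bounded \\
\hline
$F_3 = s^{k-3}h\,(s\sigma-|p|^2)$ & if $h$ is large, then $|\xi|^2 = s/\sigma$ \\
\hline
$F_4 = s^{k-D-1}h\,\sigma^D P(\xi,\mu/\sigma)$ & if $h$ is large, then $P(\xi,\mu/\sigma) = 0$ \\
\hline
$F_{5,j} = s^{k-2}\sigma^2(\eta_j\eta'_j-1)$ & $\eta'_j = 1/\eta_j$ \\
\hline
$\omega_0 = s^{k-3}\sigma^2|\xi-\xi^0|^2\,ds$ & $s$ changes only when $\xi = \xi^0$ \\
\hline
$\omega_j = s^{k-3}\sigma^3(d\eta_j-\eta_j\,d\zeta_j)$ & the relation $\eta_j = e^{\zeta_j}$ is preserved \\
\hline
\end{tabular}
\caption{\label{tb-constraints}The constraints, $j = 1,\dots,l$. In the informal right column, ``large'' means comparable with the size of the whole trajectory in $B$.}
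\end{table}

Define functions and 1-forms by Table~\ref{tb-constraints}. All denominators cancel. So the functions are homogeneous polynomials of degree $k$ on $B$, and the coefficients of the forms are homogeneous polynomials of degree $k-1$. Let $\Omega$ be the $\R^{4l+5}$-valued 1-form whose components are $dF_1,\dots,dF_4$, $\omega_0$, and the real and imaginary parts of $dF_{5,j}$ and $\omega_j$, $j = 1,\dots,l$.

Let $M$ be the vector space with coordinates
$$
(\theta,y,a,z,w,c) \in \R \times \R^2 \times B \times \R^{4l+5} \times \R \times \R.
$$
Denote by $\iota : \R^2 \to B$ the inclusion of the $\mu$-plane, and put
$$
W = |a|^{2k-2}+F_0^4+|z|^2.
$$
For $x \in B$ and $x' \in \R^2$ consider the following polynomial vector fields on $M$:
$$
\begin{gathered}
X_x = x \cdot \partial_a + \Omega_a(x) \cdot \partial_z - hb^{2k-2}\,db(x)\,\partial_c, \qquad Y_{x'} = x' \cdot \partial_y, \qquad Z = \partial_c,\\
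U = \partial_\theta + y_1X_{\iota(1,0)} + y_2X_{\iota(0,1)} + W\partial_w.
\end{gathered}
$$
Let $\g$ be the Lie algebra generated by them. Give the variables $\theta,y,a,z,w,c$ the weights $1$, $1$, $2$, $2k$, $4k+9$, $4k$, respectively. Each of the fields lowers the weighted degree of polynomials. Hence $\g$ acts faithfully by strictly triangular operators on the finite-dimensional space $\Pol$ of polynomials of weighted degree at most $4k+9$. So $G = \exp\g \subset \mathrm{GL}(\Pol)$ is a simply connected nilpotent Lie group. It does not depend on $\alpha$.

Put $B_\alpha = \{a \in B \, | \, \mu = \sigma\alpha\}$. The structure with parameter $\alpha$ is given by
$$
\begin{gathered}
\Delta = \{uU+vZ+X_x+Y_{x'} \, | \, u,v \in \R, \ x \in B_\alpha, \ x' \in \R^2\},\\
q = -uv+|x|^2+|x'|^2, \qquad C^+ = \{u \ge 0, \ v \ge 0, \ uv \ge |x|^2+|x'|^2\}.
\end{gathered}
$$
Evaluating the fields at $0 \in M$, we see that $u,v,x,x'$ are coordinates on $\Delta$. Thus $\dim\Delta = 6l+10$, and $q$ is a Lorentzian form. Since $[Y_{x'},U] = X_{\iota(x')}$ and $B = B_\alpha \oplus \iota(\R^2)$, the subspace $\Delta$ generates $\g$.

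A control $V(t) \in \Delta$ defines the triangular system on $M$
\begin{equation}
\label{eq-system}
\dot\theta = u, \quad \dot y = x', \quad \dot a = x+u\,\iota(y), \quad \dot z = \Omega_a(\dot a), \quad \dot w = uW, \quad \dot c = v-hb^{2k-2}\dot b.
\end{equation}
For $g \in G$ let $\Phi_g : M \to M$ be the polynomial map whose components are the images of the coordinate functions under the operator $g$.

\begin{lemma}
\label{lem-flow}
If $g(t)$ is the curve with control $V(t)$ and $g(0) = \id$, then $\Phi_{g(t)}$ is the flow of system~\eqref{eq-system}. If $g \in G$, $R \ge 1$ and $|\Phi_g| \le R$ on the unit ball of $M$, then $|g| \le CR^C$.
\end{lemma}

\begin{proof}
Let $V(t)$ be any bounded measurable control in $\g$, and let $m(t) \in M$ be a trajectory of this vector field. It exists for all $t$, since the field is triangular. The two linear functionals $\psi \mapsto \psi(m(t))$ and $\psi \mapsto (g(t)\psi)(m(0))$ on $\Pol$ solve the same linear equation $\dot\ell = \ell \circ V(t)$ and coincide at $t = 0$. Hence they are equal. This proves the first claim and shows that $g\psi = \psi \circ \Phi_g$ for all $g \in G$, $\psi \in \Pol$.

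The maximum of the absolute value on the unit ball is a norm on $\Pol$. Under the assumption of the second claim, the corresponding operator norm of $g$ is at most $CR^C$. Since $g$ is unipotent, $\log g$ is a fixed polynomial in $g$, and the claim follows.
\end{proof}

\begin{proof}[Proof of assertion~\emph{(1)} of Theorem~\emph{\ref{th-transfer}}]
No coefficient of our fields depends on $c$, so $Z$ is central. Let $X_h$ and $X_b$ be the fields $X_x$ for the coordinate directions $h$ and $b$. The form $\Omega$ contains neither $b$ nor $db$. Therefore
$$
[X_b,X_h] = b^{2k-2}\partial_c, \qquad (\ad X_b)^{2k-1}X_h = (2k-2)!\,Z,
$$
and $Z \in [\g,\g]$. The derivative of $\theta$ along each generator is a constant, so its derivative along any element of $[\g,\g]$ is zero. Hence $u = 0$ on $C^+ \cap [\g,\g]$, which forces $x = 0$ and $x' = 0$. Thus this intersection is the ray spanned by $Z$.

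For $\alpha = 0$ the coordinate basis of $\Delta$ consists of operators with rational matrices in the monomial basis of $\Pol$. Complete it to a basis of $\g$ by iterated brackets. The structure constants in this basis are rational.
\end{proof}

The idea behind assertion~(2) is as follows. A very long admissible curve can end in a given compact set only if $\int v\,dt$ is compensated by $\int hb^{2k-2}db$. This requires a large value of $h$. At the same time the bound on $w$ makes the constraints of Table~\ref{tb-constraints} hold approximately. They allow $h$ to be large only near a distant approximate zero of $P(\E(\cdot),\alpha)$ with bounded $\Real\zeta_1$.

\begin{proof}[Proof of assertion~\emph{(2)} of Theorem~\emph{\ref{th-transfer}}]
For an admissible curve from $\id$ to a compact set $K$, consider the trajectory of~\eqref{eq-system} that starts at $0 \in M$. By Lemma~\ref{lem-flow},
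\begin{equation}
\label{eq-endpoint}
\int_0^1 u\,dt \le C, \qquad \int_0^1 uW\,dt \le C, \qquad |c(1)| \le C.
\end{equation}
The Riemannian length of the curve is at most $C\int_0^1(u+v)\,dt$. So it suffices to bound $\int_0^1 v\,dt$. Suppose that this integral tends to infinity along a sequence of curves. Define $A$, $N$ and $\delta$ by
$$
A^{2k} = \int_0^1 v\,dt, \qquad N^{\kappa+1} = A, \qquad \delta = A^{-1/2} = N^{-3D-6}.
$$
Below we consider only sufficiently distant terms of the sequence. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend neither on the term nor on $t$.

\emph{Step 1. Bounds on the whole trajectory.}
Since $|x|,|x'| \le \sqrt{uv}$, the Cauchy--Schwarz inequality and~\eqref{eq-endpoint} give $|y| \lesssim A^k$ and
$$
\int_0^1 \sqrt{W}\,|\dot a|\,dt \le \int_0^1 \sqrt{uW}\sqrt{v}\,dt + \max|y|\int_0^1 \sqrt{uW}\sqrt{u}\,dt \lesssim A^k.
$$
By the definition of $W$, this means that
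\begin{equation}
\label{eq-basic}
\int_0^1 \bigl(|a|^{k-1}+F_0^2+|z|\bigr)\,|\dot a|\,dt \lesssim A^k.
\end{equation}
Integrating the derivative of $|a|^k$, we get $|a| \lesssim A$. Then $|\dot z| \lesssim A^{k-1}|\dot a|$, and integrating the derivative of $|z|^2$ we get $|z|^2 \lesssim A^{2k-1}$. The values $F_1(a),\dots,F_4(a)$ and the real and imaginary parts of $F_{5,j}(a)$ are components of $z$. Thus, for all $t$,
\begin{equation}
\label{eq-small}
|a| \lesssim A, \qquad |z| \lesssim \delta A^k, \qquad |F_1|,\dots,|F_4|,|F_{5,j}| \lesssim \delta A^k.
\end{equation}

Next, integrating the derivative of $F_0^3$ and using~\eqref{eq-basic}, we obtain
$$
|F_0|^3 \lesssim A^{2\kappa}\max_{[0,1]}\bigl(|\sigma|^\kappa+|s|^{\kappa-1}\bigr).
$$
We use this inequality twice. With $|a| \lesssim A$ it gives $|F_0| \lesssim A^\kappa$. Hence $|\sigma|^{\kappa+1} \lesssim A^\kappa$, that is, $|\sigma| \lesssim A/N$. With this improved bound the maximum on the right is $o(A^\kappa)$. So, uniformly in $t$,
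\begin{equation}
\label{eq-scale}
\sigma^{\kappa+1} = s^\kappa+o(A^\kappa).
\end{equation}

Finally, $\beta = \mu-\sigma\alpha$ satisfies $\dot\beta = uy$ and $|\beta| \lesssim |a|$. Therefore
$$
|\beta|^{2k-1} \lesssim \max|y| \int_0^1 |a|^{2k-2}u\,dt \lesssim A^k,
$$
and consequently
\begin{equation}
\label{eq-parameter}
|\mu-\sigma\alpha| \lesssim A^{2/3}.
\end{equation}

\emph{Step 2. An interval on which $s$ is large.}
By the last equation of~\eqref{eq-system} and by~\eqref{eq-basic},
$$
A^{2k} = c(1)+\int_0^1 hb^{2k-2}\dot b\,dt \lesssim 1+A^{2k-1}\max|h|.
$$
So $|h(t_1)| \asymp A$ at some moment $t_1$. The bound for $F_1$ gives $|h^2-sh_1| \lesssim \delta A^2$ at this moment. Since $|h_1| \lesssim A$, we get $|s(t_1)| \ge 2\varepsilon A$ with a constant $\varepsilon > 0$. Let $t_0$ be the last moment before $t_1$ at which $|s| = \varepsilon A$, and let $I = [t_0,t_1]$. By~\eqref{eq-basic}--\eqref{eq-scale}, on $I$ we have
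\begin{equation}
\label{eq-interval}
|s| \asymp A, \qquad |\sigma| \asymp A/N, \qquad |\xi| \lesssim N, \qquad \int_I |\dot a|\,dt \lesssim A.
\end{equation}

For a Lipschitz function $\psi$ on $I$ put $\|\psi\| = \max_I|\psi|+\int_I|\dot\psi|\,dt$. This norm is submultiplicative, and~\eqref{eq-interval} implies
$$
\|A/s\| \lesssim 1, \qquad \|(A/\sigma)^i\| \lesssim N^{i+1} \quad (i = 1,2,3), \qquad \|\xi\| \lesssim N^2.
$$
The primitives of $\omega_0,\dots,\omega_l$ along the trajectory are formed by components of $z$. So integration by parts gives $\left|\int_J \psi\,\omega_j\right| \lesssim \delta A^k\|\psi\|$ for every interval $J \subset I$. Replace here $\psi$ by $\psi\,(A/s)^{k-3}(A/\sigma)^i$, with $i = 2$ for $j = 0$ and $i = 3$ for $j \ge 1$. We obtain
\begin{gather}
\label{eq-anchor}
\Bigl|\int_J \psi\,|\xi-\xi^0|^2\,ds\Bigr| \lesssim \delta AN^3\|\psi\|,\\
\label{eq-pfaff}
\Bigl|\int_J \psi\,(d\eta_j-\eta_j\,d\zeta_j)\Bigr| \lesssim \delta N^4\|\psi\|.
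\end{gather}

\emph{Step 3. The curve $\xi(t)$ passes close to $\xi^0$.}
Let $d_0 = \min_I|\xi-\xi^0| \lesssim N$, and let $t_2 \in I$ be a minimum point. If $d_0 > 0$, then the function $\psi = |\xi-\xi^0|^{-2}$ satisfies $\|\psi\| \lesssim d_0^{-2}+d_0^{-3}N^2 \lesssim d_0^{-3}N^2$. From~\eqref{eq-anchor} with $J = I$ we get
$$
\varepsilon A \le |s(t_1)-s(t_0)| \lesssim \delta AN^5d_0^{-3}.
$$
Hence $d_0^3 \lesssim \delta N^5 \le N^{-3D}$. In all cases,
\begin{equation}
\label{eq-start}
\xi(t_2) = \xi^0+O(N^{-D}).
\end{equation}

\emph{Step 4. The point $\xi(t_1)$ is close to the image of $\E$.}
The bound for $F_{5,j}$ gives $|\eta_j\eta_j'-1| \lesssim \delta N^2$ on $I$. Therefore $|1/\eta_j| \lesssim N$ and $\|1/\eta_j\| \lesssim N^4$. By~\eqref{eq-pfaff},
$$
\Bigl|\int_{[t_2,t_1]} \Bigl(\frac{d\eta_j}{\eta_j}-d\zeta_j\Bigr)\Bigr| \lesssim \delta N^8 \le N^{-D}.
$$
Take the continuous branch of $\log\eta_j(t)$ that has the principal value at $t_2$, and denote by $\hat\zeta_j$ its value at $t_1$. By~\eqref{eq-start}, both $\log\eta_j(t_2)$ and $\zeta_j(t_2)$ are $O(N^{-D})$. So at the moment $t_1$
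$$
\zeta_j = \hat\zeta_j+O(N^{-D}), \qquad \eta_j = e^{\hat\zeta_j}, \qquad \eta'_j = e^{-\hat\zeta_j}+O(\delta N^3).
$$
Also $|\mu/\sigma-\alpha| \lesssim A^{-1/3}N = N^{-2D-3}$ by~\eqref{eq-parameter}. Thus, at the moment $t_1$,
\begin{equation}
\label{eq-close}
(\xi,\mu/\sigma) = (\E(\hat\zeta),\alpha)+O(N^{-D}).
\end{equation}

\emph{Step 5. Conclusion.}
At the moment $t_1$ we have $|h| \asymp |s| \asymp A$, $|\sigma| \asymp A/N$ and $|h_2| \lesssim A$. So the bounds~\eqref{eq-small} for $F_2$, $F_3$, $F_4$ give, respectively,
$$
|\Real\zeta_1| \lesssim 1+\delta N, \qquad \bigl||\xi|^2-s/\sigma\bigr| \lesssim \delta N^2, \qquad |P(\xi,\mu/\sigma)| \lesssim \delta N^D.
$$
Here $|s/\sigma| \asymp N \to \infty$. The gradient of $P$ is $O(N^{D-1})$ on a ball of radius $O(N)$. Now~\eqref{eq-close} shows that $\Real\hat\zeta_1$ is bounded, $|\E(\hat\zeta)| \to \infty$, and $P(\E(\hat\zeta),\alpha) \to 0$. In particular $|\hat\zeta| \to \infty$. This contradicts the tameness of $\alpha$.
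\end{proof}

For the lower bound it is not enough to follow the trajectory of $0 \in M$. To control the endpoint in the group, we have to estimate the trajectories of all points of the unit ball.

\begin{lemma}
\label{lem-long}
For each $\alpha$ there is a constant $C$ with the following property. Let $P(\E(\zeta),\alpha) = 0$ and $R = \max(1,|\Real\zeta_1|)$. Then there is $g_0 \in \A$ such that $|g_0| \le CR^C$ and $\dist_{sL}(\id,g_0) \ge |\zeta|$.
\end{lemma}

\begin{proof}
In this proof the implicit constants do not depend on $\zeta$. Put $N = |\E(\zeta)|^2$ and $A = N^{\kappa+1}$. Since $N \ge 2+|\zeta|^2$, we have $A \ge N \ge \max(R,|\zeta|)$. Fix a smooth function $\phi$ with compact support in $(0,1)$ such that
\begin{equation}
\label{eq-moments}
\int_0^1 \phi(\lambda)\lambda^i\,d\lambda = 0 \quad (0 \le i < 2k-2), \qquad \int_0^1 \phi(\lambda)\lambda^{2k-2}\,d\lambda = 1.
\end{equation}
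It exists because these moments are linearly independent functionals.

We define four consecutive paths in $B_\alpha$, starting from the origin, each with parameter $\lambda \in [0,1]$. Always $\mu = \sigma\alpha$, and the other coordinates that are not mentioned keep their values:
$$
\begin{array}{ll}
\Gamma_1: & s = (\lambda N)^{\kappa+1}, \quad \sigma = (\lambda N)^\kappa, \quad p = \sigma\xi^0;\\[2pt]
\Gamma_2: & p = \sigma\E(\lambda\zeta), \quad \text{where } s = A, \ \sigma = A/N;\\[2pt]
\Gamma_3: & b = \lambda A, \quad h = A\phi(\lambda)/R, \quad h_1 = h^2/A, \quad h_2 = h\Real\zeta_1;\\[2pt]
\Gamma_4: & b = (1-\lambda)A, \quad \text{where } h = h_1 = h_2 = 0.
\end{array}
$$
Then we return to the origin along $\Gamma_2$ and $\Gamma_1$. The length of $\Gamma_2$ is $O(\sigma N) = O(A)$, because $|\zeta| \le \sqrt N$ and $|e^{\pm\lambda\zeta_j}| \le \sqrt N$. The other paths clearly have length $O(A)$. So the Euclidean length $L$ of the loop satisfies $A \le L \lesssim A$. Let $\bar a(t)$, $t \in [0,1]$, be its parametrization with constant speed $L$.

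All constraints hold exactly along the loop:
\begin{equation}
\label{eq-exact}
F_0(\bar a) = 0, \qquad \Omega_{\bar a}(\dot{\bar a}) = 0.
\end{equation}
For $F_0$, $F_1$, $F_2$, $F_{5,j}$ this follows directly from the formulas. The coordinate $h$ is nonzero only on $\Gamma_3$, where $s\sigma = A^2/N = |p|^2$ and $P(\xi,\alpha) = 0$. So $F_3 = F_4 = 0$. The coordinate $s$ changes only on $\Gamma_1$, where $\xi = \xi^0$, and $\xi$ changes only on $\Gamma_2$, where it lies in the image of $\E$. So the forms $\omega_0,\dots,\omega_l$ vanish on $\dot{\bar a}$.

Take the control
$$
x = \dot{\bar a}(t), \qquad x' = 0, \qquad v = A^{2k}/R, \qquad u = 2L^2/v \lesssim RA^{2-2k} \le 1.
$$
Then $q = -L^2$. The corresponding curve in $G$ is admissible and has length $L \ge |\zeta|$. Let $g_0$ be its endpoint. By Lemma~\ref{lem-flow}, it remains to prove that $|\Phi_{g_0}| \lesssim R$ on the unit ball.

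Consider a trajectory of~\eqref{eq-system} that starts in this ball. Then $y$ is constant and
$$
a(t) = \bar a(t)+a(0)+tu\,\iota(y).
$$
Hence $a-\bar a$, $\dot a-\dot{\bar a}$, $a(1)$ and $\theta(1)$ are $O(1)$. Comparing with~\eqref{eq-exact}, we get
$$
|\dot z| = |\Omega_a(\dot a)-\Omega_{\bar a}(\dot{\bar a})| \lesssim A^{k-1}, \qquad
|F_0(a)| \lesssim (A/N)^\kappa+A^{\kappa-1} \lesssim NA^{\kappa-1} \le A^{\kappa-1/2}.
$$
Therefore $W \lesssim A^{2k-2}$ along the trajectory, and $|w(1)| \lesssim 1+uA^{2k-2} \lesssim R$.

The forms $\omega_0,\dots,\omega_l$ involve only the variables $s,\sigma,p$. The projection of $a(t)$ to these variables traverses a path and then traverses it backwards. So the integrals of these forms are zero. The other components of $\Omega$ are differentials of fixed polynomials, and $a(0)$, $a(1)$ are $O(1)$. Hence $z(1) = O(1)$.

Finally, the projection of $a(t)$ to the $(h,b)$-plane is a translate of the projection of $\bar a(t)$. The translation of $h$ adds to $hb^{2k-2}db$ an exact form, whose integral over a loop is zero. So by~\eqref{eq-moments}
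$$
c(1)-c(0) = v-\frac{A^2}{R}\int_0^1 \phi(\lambda)\bigl(\lambda A+b(0)\bigr)^{2k-2}d\lambda = v-\frac{A^{2k}}{R} = 0.
$$
Thus all coordinates of the endpoint are $O(R)$.
\end{proof}

\begin{proof}[Proof of assertion~\emph{(3)} of Theorem~\emph{\ref{th-transfer}}]
By Lemmas~\ref{lem-long} and~\ref{lem-powers}, there is a constant $C$, depending on $\alpha$ and $g$, such that $\dist_{sL}(\id,g^n) \ge |\zeta|$ whenever $P(\E(\zeta),\alpha) = 0$ and $n \ge C(1+|\Real\zeta_1|)^C$. Take $\gamma = 1/(2C)$. For large $n$ the last inequality holds for all $\zeta$ with $|\Real\zeta_1| \le n^\gamma$. Passing to the supremum over such zeros completes the proof.
\end{proof}

\section{\label{sec-family}A family of sub-Lorentzian structures on one nilpotent Lie group}

\begin{proof}[Proof of Theorem~\emph{\ref{th-family}}]
Let $l = 6$. Put
$$
S = |\zeta_2|^2+|\zeta_3|^2+|\zeta_4|^2, \qquad \ell = \alpha_1\zeta_2+\alpha_2\zeta_3+\zeta_4,
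$$
and apply Theorem~\ref{th-transfer} to the polynomial
$$
P = \sum_{j=2}^4|\eta_j-1|^2+\bigl(S-1-|\zeta_6|^2\bigr)^2+\bigl|\zeta_1-S-|\zeta_5\ell|^2\bigr|^2.
$$

\emph{Assertion}~(1). By Theorem~\ref{th-transfer} and Lemma~\ref{lem-compact}, it is enough to check that $\alpha$ is tame. Take a sequence along which $P(\E(\zeta),\alpha) \to 0$ and $\Real\zeta_1$ is bounded. The last term of $P$ shows that $\zeta_1$, $S$ and $\zeta_5\ell$ are bounded. The middle term shows that $\zeta_6$ is bounded and $\liminf S \ge 1$. By the first term, along a subsequence $(\zeta_2,\zeta_3,\zeta_4) \to 2\pi i\,m$, where $m \in \Z^3 \setminus 0$. By linear independence, the limit of $\ell$ is nonzero. So $\zeta_5$ is bounded along this subsequence as well, and $|\zeta|$ does not tend to infinity.

For the other two assertions we exhibit zeros of $P$. Let $m \in \Z^3 \setminus 0$ and $\Theta > 0$ satisfy $\Theta\,|m_1\alpha_1+m_2\alpha_2+m_3| \le 1$. Put
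$$
(\zeta_2,\zeta_3,\zeta_4) = 2\pi i\,m, \qquad \zeta_5 = \Theta, \qquad \zeta_6 = \sqrt{S-1}, \qquad \zeta_1 = S+|\zeta_5\ell|^2.
$$
Then $P(\E(\zeta),\alpha) = 0$ and $0 < \zeta_1 \le 4\pi^2(|m|^2+1) \le 80|m|^2$. Hence
\begin{equation}
\label{eq-zeros}
\Sigma_\alpha(80|m|^2) \ge \Theta.
\end{equation}

\emph{Assertion}~(2). If $m$ is a nontrivial integer relation between $\alpha_1,\alpha_2,1$, then~\eqref{eq-zeros} holds for every $\Theta$. So $\Sigma_\alpha(R) = +\infty$ for large $R$, and assertion~(3) of Theorem~\ref{th-transfer} applies.

\emph{Assertion}~(3). We may assume that $f$ is positive and strictly increasing. Take $\alpha$ from Theorem~\ref{th-khintchine} for a function $\psi$ such that $\psi(R) = 1/f(2^R)$ for $R \in \N$. The vector $m$ given by that theorem satisfies $|m| \le CR$. By~\eqref{eq-zeros}, $\Sigma_\alpha(CR^2) \ge f(2^R)$ for all large integers $R$. Put $R = \lceil\log_2 n\rceil$. Given $g \in \interior\A$, for all large $n$ we have $CR^2 \le n^\gamma$, and therefore
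$$
\dist_{sL}(\id,g^n) \ge \Sigma_\alpha(n^\gamma) \ge f(2^R) \ge f(n).
$$
This proves~\eqref{eq-growth}.
\end{proof}

\section{\label{sec-rational}Rational sub-Lorentzian structures}

\begin{lemma}
\label{lem-enumerable}
Let $\mathcal{S} \subset \N^2$ be a recursively enumerable set that has only finitely many points with any given first coordinate. There is a polynomial $P$, independent of $\alpha$, such that $\alpha = 0$ is tame and $\Sigma_0(m_1) \ge m_2$ for all $(m_1,m_2) \in \mathcal{S}$.
\end{lemma}

\begin{proof}
Take $Q$ from Theorem~\ref{th-matiyasevich}. For each value of $m_1$ the equation $Q(m,2^m) = 0$ has finitely many solutions $m \in \N^r$.

Let $l = 4r+3$. Denote the coordinates of $\zeta \in \CC^l$ by $\zeta_j,\zeta'_j,\zeta''_j,\zeta'''_j$, where $j = 1,\dots,r$, and $\lambda_1,\lambda_2,\lambda_3$. Consider the equations
\begin{gather}
\label{eq-constants}
e^{\lambda_1} = 1, \qquad e^{\lambda_2} = 2, \qquad |\lambda_1-6i|^2+|\lambda_2|^2+|\lambda_3|^2 = 1,\\
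\label{eq-integers}
\zeta'_j = \lambda_1\zeta_j, \qquad e^{\zeta'_j} = 1, \qquad \zeta_j = |\zeta'''_j|^2,\\
\label{eq-diophantine}
\zeta''_j = \lambda_2\zeta_j, \qquad Q(\zeta_1,\dots,\zeta_r,e^{\zeta''_1},\dots,e^{\zeta''_r}) = 0.
\end{gather}
They are polynomial in the real and imaginary parts of $\xi = \E(\zeta)$. Let $P_0(\xi)$ be the sum of the squared absolute values of their residuals, and put $P = |\xi|^{2K}P_0$, where $K = \deg Q+2$.

Note that $(2\pi-6)^2+(\log 2)^2 < 1$. So every solution $m \in \N^r$ of $Q(m,2^m) = 0$ gives a solution of~\eqref{eq-constants}--\eqref{eq-diophantine} with $\lambda_1 = 2\pi i$, $\lambda_2 = \log 2$ and $\zeta_j = m_j$. This proves the inequality for $\Sigma_0$.

Now take a sequence along which $P(\E(\zeta)) \to 0$ and $\Real\zeta_1$ is bounded. Put $H = |\E(\zeta)| \ge 1$. All residuals are $o(H^{-K})$. From~\eqref{eq-constants} we get
$$
\lambda_1 = 2\pi i+o(H^{-K}), \qquad \lambda_2 = \log 2+o(H^{-K}), \qquad \lambda_3 = O(1).
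$$
By~\eqref{eq-integers}, $\zeta_j = m_j+o(H^{1-K})$ with integers $m_j$, which are eventually nonnegative. Then $\zeta''_j = m_j\log 2+o(H^{1-K})$. Since $|e^{\zeta''_j}| \le H$, it follows that $2^{m_j} = e^{\zeta''_j}+o(H^{2-K})$. The gradient of $Q$ is $O(H^{\deg Q-1})$ on a ball of radius $O(H)$. So the last equation of~\eqref{eq-diophantine} gives $Q(m,2^m) \to 0$.

This number is an integer, hence it is eventually zero. Since $m_1$ is bounded, the vector $m$ takes finitely many values. So all coordinates of $\zeta$ are bounded, which proves tameness.
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-rational}}]
(2) $\Rightarrow$ (1). Let $f \le f^*$, where $f^*$ is limit computable. Passing to $\max_{i \le n}f^*(i)$, we may assume that $f^*$ is nondecreasing. Write $f^*(2^R) = \lim_{j \to \infty}\chi(R,j)$ with a computable function $\chi : \N^2 \to \N$. The set
$$
\mathcal{S} = \{(R,\chi(R,j)) \, | \, R,j \in \N\}
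$$
satisfies the hypothesis of Lemma~\ref{lem-enumerable}, because a convergent sequence of integers takes finitely many values. It contains all pairs $(R,f^*(2^R))$. Apply Theorem~\ref{th-transfer} to the polynomial from that lemma, with $\alpha = 0$. The resulting structure is rational, and $C^+ \cap [\g,\g]$ is a central light-like ray. By Lemma~\ref{lem-compact} it is globally hyperbolic and the longest arcs exist. For $g \in \interior\A$, large $n$ and $R = \lceil\log_2 n\rceil$ we get
$$
\dist_{sL}(\id,g^n) \ge \Sigma_0(n^\gamma) \ge \Sigma_0(R) \ge f^*(2^R) \ge f(n).
$$
This also proves the last sentence of the theorem.

(1) $\Rightarrow$ (2). Choose the norm on $\g$ for which the rational basis is orthonormal. For integers $R \ge 1$ put
$$
\Lambda(R) = \sup\{\dist_{sL}(\id,g_0) \, | \, g_0 \in \A, \ |g_0| < R\}.
$$
Since the longest arcs exist, the distance is finite at every point of $\A$. Lemma~\ref{lem-powers}, applied to any interior point of $\A$, then shows that $\Lambda(R) < \infty$.

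Any bounded control with values in $C^+$ is an $L^1$-limit of uniformly bounded step controls with rational switching times and rational values in the relative interior of $C^+$. The endpoints and the lengths of the curves converge under this approximation. Hence $\Lambda(R) > j$ if and only if there are rational vectors $V_1,\dots,V_r \in C^+$ such that
$$
|\exp(V_1)\cdots\exp(V_r)| < R, \qquad \sum_{i=1}^r\sqrt{|q(V_i)|} > j.
$$
The logarithm of this product is a rational vector, computed by the Baker--Campbell--Hausdorff formula. So the set of integer pairs $(R,j)$ with $\Lambda(R) > j$ is recursively enumerable. Therefore $\lceil\Lambda(R)\rceil$ is computable with the halting oracle. Since $|g^n| = n|g|$, inequality~\eqref{eq-growth} implies that $f(n) \le \lceil\Lambda(Cn+1)\rceil+C$ for some integer $C$ and all $n$. The right-hand side is limit computable.
\end{proof}

\begin{proof}[Proof of Corollary~\emph{\ref{crl-time}}]
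Take the globally hyperbolic structure given by Theorem~\ref{th-rational} for the busy beaver function, and a point $g \in \interior\A$ with rational coordinates. Suppose that the metric, $\rho$ and $T$ are all computable. We describe an algorithm that, given $n$, finds an upper bound for $\dist_{sL}(\id,g^n)$. This will contradict~\eqref{eq-growth}. In this proof, Riemannian lengths refer to the given metric.

First we bound the Riemannian lengths of admissible curves from $\id$ to $g^n$. Compute an integer $T_n > T(g^n)-T(\id)$. Fix an integer $R_0 \ge \dist_R(g_*,\id)$, and find an integer $R_1$ such that $\int_{R_0}^{R_1}dr/\rho(r) > T_n$. Let $r(t)$ be the Riemannian distance from $g_*$ to the current point of such a curve. By~\eqref{eq-time}, both $|\dot r|$ and the Riemannian speed are at most $\rho(r)\dot T$. Hence $r(t) < R_1$, and the Riemannian length is at most $T_n\max_{[0,R_1]}\rho$. Compute an integer $L$ that exceeds this number.

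Next we find a coordinate ball $B_K = \{g_0 \, | \, |g_0| \le K\}$ that contains all curves of Riemannian length at most $L$ starting at $\id$. For an integer $K \ge 2$ we can compute rational numbers $c_K,\varepsilon_K > 0$ with two properties on $B_{K+1}$. The Riemannian norm is at least $c_K$ times the Euclidean one, and the Riemannian norms at two points at Euclidean distance at most $\varepsilon_K$ differ by a factor of at most two.

Suppose that one of these curves reaches $\partial B_K$, and stop it at the first such moment. Cut it into at most $1+L/(c_K\varepsilon_K)$ arcs of Euclidean length at most $\varepsilon_K$, and replace the arcs by chords. The resulting broken line has Riemannian length at most $4L$. Move its vertices to a rational grid containing the origin. We can compute a mesh so small that each vertex moves by less than one and the length increases by less than one. The new line has Riemannian length less than $4L+1$. It belongs to a finite computable list of broken lines that join $\id$ to the complement of $B_{K-1}$.

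By completeness of the metric, for large $K$ all lines of this list are longer than $4L+2$. Thus, computing the lengths approximately for $K = 2,3,\dots$, we eventually find a $K$ for which they are all certified to exceed $4L+1$. For this $K$ our curves stay in $B_K$.

Their Euclidean lengths are then at most $L/c_K$. Left-invariant 1-forms have polynomial coefficients in exponential coordinates. Hence $\dist_{sL}(\id,g^n) \le CK^CL/c_K$ with an integer constant $C$ independent of $n$. This is the required computable bound.
\end{proof}

\end{document}
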